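# EXACT ALGORITHMS AND A FULLY POLYNOMIAL APPROXIMATION SCHEME FOR MINIMIZING THE SUM OF CLUSTER DIAMETERS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of splitting $n$ points in the Euclidean plane into at most $k$ clusters of least total diameter, where $k$ is part of the input. Doddi, Marathe, Ravi, Taylor and Widmayer asked in 2000 for its complexity. We give a deterministic exact algorithm that runs in polynomial time whenever the coordinates are polynomially bounded integers. It yields the first fully polynomial approximation scheme for the problem. For arbitrary $L$-bit coordinates, we find an optimum in time $(nL)^{O(\log\log L)}$. If the bound $k$ is replaced by a charge per cluster, we find an optimum in polynomial time for all inputs. The exact results make the usual assumption that sums of square roots can be compared; the approximation scheme does not.

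**CR Classification:** F.2.2, G.2.2

**Key words:** clustering, sum of diameters, computational geometry, dynamic programming, bodies of constant width

## 1. Introduction

### 1.1 Motivation

Minimizing the largest diameter tends to break up natural groups of objects, and the sum of diameters is a classical remedy [14], [15]. In general metrics, Doddi et al. [9] showed that no ratio below 2 is achievable for this objective unless P = NP. They closed with two questions. What is the complexity of the geometric problem when $k$ varies? If it is hard, how well can it be approximated?

Two related planar objectives have since been shown to be solvable in polynomial time: the sum of radii [11] and the sum of perimeters [1]. The first result relies on there being few candidate discs. The second relies on the fact that a perimeter can be added up edge by edge. Neither property holds for diameters. There can be exponentially many maximal subsets of a given diameter, and admitting a point on one side of a cluster excludes points on the opposite side.

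### 1.2 Problem Formulation and Previous Work

We write $\mathrm{DIA}(A)$ for the Euclidean diameter of $A$.

**Planar Clustering to Minimize Sum of Diameters (Planar CMSD)**

*Instance:* A set $P=\{p_1,\dots,p_n\}\subset\mathbb Z^2$ and a positive integer $k\le n$.

*Requirement:* Find a partition of $P$ into at most $k$ sets whose total diameter is least.

Throughout, $\Phi\ge\max(n,16)$ bounds the absolute values of the coordinates, and $L=\lceil\log_2\Phi\rceil$. As in [1], [11], our exact algorithms assume that the costs of two solutions can be compared in polynomial time.

Capoyleas, Rote and Woeginger [6] solved Planar CMSD in time $n^{O(k)}$. The best published exact bound is $n^{k+O(1)}$, due to Grandoni, Gupta and Yadav [12]. Behsaz and Salavatipour [5] gave a polynomial time approximation scheme. Banerjee et al. [2] gave one for doubling metrics, with running time exponential in a power of $1/\epsilon$.

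### 1.3 Summary of Results

All our algorithms are deterministic, and $k$ is unrestricted.

(1) Planar CMSD can be solved exactly in time $(n\Phi)^{O(1)}$. This is polynomial for polynomially bounded coordinates.

(2) For all inputs, it can be solved exactly in time $(nL)^{O(\log\log L)}$.

(3) It has a fully polynomial approximation scheme: a $(1+\epsilon)$-approximation with at most $k$ clusters can be found in time polynomial in the input length and $1/\epsilon$.

(4) Given a charge $\lambda>0$ per cluster, the total diameter plus the total charge can be minimized exactly in time $(nL)^{O(1)}$.

We do not obtain a polynomial bound for the exact problem when $k$ is prescribed and the coordinates are exponentially large. In that case (2) leaves a doubly logarithmic factor in the exponent.

### 1.4 Other Related Work

For general metrics, Charikar and Panigrahy [7] gave the first constant ratio and also studied charges per cluster. A randomized $(2+\epsilon)$-approximation is now known [13].

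We borrow several ideas. Merging and packing arguments appear in [3], [5], [9]. Lemma 2 adapts the rectangle recursion of Gibson et al. [11], and Lemma 3 uses two-point sampling [8]. Finding a gap along a diameter, as in Lemma 5, is the basis of the algorithm in [12]. The completion in Lemma 6 is classical; see [4]. Finding one large cluster from the solutions of smaller regions is also a theme of [1]. The new ingredients are Propositions 1 and 2 and the dynamic program that uses them.

### 1.5 Organization

Section 2 contains preliminaries. Section 3 separates an optimal cluster from all clusters of comparable or larger size. Section 4 presents the algorithm, and Section 5 constructs the curves that it needs. Section 6 derives the main theorems, and Section 7 concludes.

## 2. Preliminaries

### 2.1 A Canonical Optimum

Fix a nondecreasing function $\psi$ with $\psi(x+y)\le\psi(x)+\psi(y)$. The main case is $\psi(x)=x$. For $A\subseteq P$, let $\mathrm{code}(A)=\sum_{p_i\in A}(n+1)^i$, and let $r(A)$ be the least index of a point of $A$. The **price** of a nonempty set $A$ is
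$$\bigl(\psi(\mathrm{DIA}(A)),\ 1,\ r(A)\,\mathrm{code}(A)\bigr).$$
Prices are added coordinatewise and compared lexicographically. Written in base $n+1$, the last coordinate of the price of a partition determines that partition. So there is a unique cheapest partition $\mathrm{OPT}(U,j)$ of a set $U$ into at most $j$ parts.

In the analysis, a **cluster** is a part of $\mathrm{OPT}(P,k)$. Any $j$ clusters form $\mathrm{OPT}(U,j)$, where $U$ is their union. A set **cuts** a cluster if it contains some but not all of its points. A cluster **meets** a set if its convex hull does.

OBSERVATION 1. *Every family $\mathcal A$ of at least two clusters satisfies*
$$\sum_{A\in\mathcal A}\mathrm{DIA}(A)<\mathrm{DIA}\Bigl(\bigcup\mathcal A\Bigr).\tag{1}$$
*With $\Psi=(6\Phi)^4$, distinct clusters $A,C$ satisfy*
$$\mathrm{DIA}(A\cup C)-\mathrm{DIA}(A)-\mathrm{DIA}(C)\ge \mathrm{DIA}(C)/\Psi.\tag{2}$$

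PROOF. If (1) failed, merging $\mathcal A$ would lower the price. The left side of (2) is therefore a positive number $\sqrt a-\sqrt b-\sqrt c$, with integers $a,b,c\le 8\Phi^2$. The four numbers $\sqrt a\pm\sqrt b\pm\sqrt c$ lie in $(0,6\Phi]$, and their product is an integer. So each is at least $(6\Phi)^{-3}$. □

### 2.2 A Packing Lemma

LEMMA 1. *Let $\mathcal A$ be a family of clusters.*

*(a) If all members meet a set of diameter $h$, then after removing at most two members, the total diameter is at most $h$.*

*(b) Let $B\notin\mathcal A$ be a cluster, and let $X\supseteq B$ be a compact set of the same diameter. One can remove at most two members so that the remaining total diameter is at most the sum of the distances from $X$ to the hulls of the removed members.*

PROOF. Take a farthest pair in $\bigcup\mathcal A$ for (a), and in $B\cup\bigcup\mathcal A$ for (b). Remove the members containing these two points. Bound the distance of the pair by the triangle inequality and apply (1). □

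In particular, the clusters $A\ne B$ whose hulls come within distance $h$ of $X$ satisfy
$$\sum_A\min(h,\mathrm{DIA}(A))\le 4h.\tag{3}$$

### 2.3 Assembling a Solution from Candidates

LEMMA 2. *There is a procedure* COVER$(U,j,\mathcal F)$, *running in time $(nL|\mathcal F|)^{O(1)}$, that partitions $U\subseteq P$ into at most $j$ sets. It returns $\mathrm{OPT}(U,j)$ whenever all parts of that partition belong to the family $\mathcal F$.*

PROOF. Lemma 1 applies equally to the parts of $\mathrm{OPT}(U,j)$. Start with an axis-parallel rectangle containing $U$ in its interior. Split it across its longer side, at a position in the middle third. By Lemma 1(a), a random splitting segment meets at most $2+3\sqrt2<7$ parts on average. Choose one that meets at most six parts and avoids $U$. Repeat until each rectangle contains at most one point.

The boundary of each rectangle $Q$ meets at most 24 parts. So the union $X(Q)$ of the parts inside $Q$ is $U\cap Q$ with at most 24 members of $\mathcal F$ removed. If $Q$ is split into $Q_1,Q_2$, then $X(Q)$ is the disjoint union of $X(Q_1)$, $X(Q_2)$ and at most six parts.

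The procedure tabulates all sets obtained by intersecting $U$ with a rectangle and removing at most 24 members of $\mathcal F$. It processes them in order of size, for every bound on the number of parts. For each set it tries the trivial partition, and all decompositions into two smaller tabulated sets and at most six members of $\mathcal F$. By induction it finds the optimal partition of each $X(Q)$. □

### 2.4 Short Descriptions

An object has an **$\ell$-bit description** if a fixed polynomial time decoder produces it from $P$ and a string of at most $\ell$ bits. All such objects can be listed by trying all strings. Our decoders use only elementary geometric tests on algebraic numbers of bounded degree. Note that the intersection of $P$ with a half-plane or a disc has an $O(\log n)$-bit description.

LEMMA 3. *Let $T_1,\dots,T_m\subseteq[0,1]$, where $T_i$ is a union of at most $N$ intervals and has measure $\mu_i\ge1/N$. Then some point of $T_1\times\dots\times T_m$ has a description with $O\bigl(\log N+\sum_i(1+\log(1/\mu_i))\bigr)$ bits.*

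PROOF. Take a prime $q\in[2N^2,4N^2]$. At least a fraction $\mu_i/2$ of the numbers $0,1/q,\dots,(q-1)/q$ lie in $T_i$. Choose residues $u$ and $v\neq0$ uniformly, and put $z_j=((u+jv)\bmod q)/q$ for $1\le j\le q$. Let $j_i$ be the first $j$ with $z_j\in T_i$.

Any two of the $z_j$ form a uniform pair of distinct values. Chebyshev's inequality therefore gives $\Pr[j_i>j]\le2/(\mu_i j)$, and so $\mathbf E\log j_i\le\log(1/\mu_i)+O(1)$. Fix $u,v$ for which $\sum_i\log j_i$ is at most its mean. Write down $q,u,v,j_1,\dots,j_m$ in a self-delimiting code. □

## 3. Isolating a Cluster

Let $\rho\le1/1000$ be a positive absolute constant, to be fixed in Section 5.1. We show that each cluster, together with some much smaller neighbors, forms a set with a short description. In this section, distances to clusters are distances to finite point sets.

### 3.1 A Collar Around a Cluster

Let $B$ be a cluster of diameter $d>0$. Let $w(B)$ count the points of $P$ within distance $\rho d$ of $B$. For the two values $H=\rho d/4$ and $H=\rho d/4000$, the sets
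$$Y=\{p\in P: H/200\le\mathrm{dist}(p,B)\le4H\}$$
are disjoint. Fix a value for which $|Y|\le w(B)/2$.

Put $\eta=H/1000$. Round the points of $B$ to a square grid with mesh in $(\eta/2,\eta]$. This gives a set $Z(B)$ of $O(1)$ points. The function $f(p)=\mathrm{dist}(p,Z(B))$ differs from $\mathrm{dist}(p,B)$ by at most $\eta$. Let $N_t=\{p\in P:f(p)\le t\}$. A cluster cut by $N_t$ is **long** if its diameter is at least $t+\eta$, and **short** otherwise.

LEMMA 4. *There is a union $T\subseteq[0,H]$ of $O(n^2)$ intervals, of measure at least $H/10$, such that for each $t\in T$:*

*(a) $N_t$ contains $B$ and cuts at most two clusters.*

*(b) Each short cluster $A$ cut by $N_t$ lies within distance $3H$ of $B$. All points counted by $w(A)$ lie in $Y$, and $w(A)\le200\,w(B)\,\mathrm{DIA}(A)/H$.*

PROOF. We discard four sets of values from $[0,H]$.

First, discard $t<H/10$. For the remaining values, $B\subseteq N_t$.

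Second, discard the values at which three or more other clusters are cut. A cluster $A$ is cut only for $t$ in an interval of length at most $\mathrm{DIA}(A)$. Apply Lemma 1(b) to the clusters that come within $H+\eta$ of $B$. A removed cluster at distance $g$ is cut for a measure at most $H+\eta-g$, and it contributes $g$ to the bound on the others. So the integral over $[0,H]$ of the number of other clusters cut is at most $2(H+\eta)$. We discard measure at most $0.67H$.

Third, among the clusters that come within $H/100$ of $B$, at most two have diameter above $H/50$, again by Lemma 1(b). Discard the values within $H/50$ of these diameters. They have measure at most $0.08H$.

Fourth, discard $t$ if, for some $s>0$, more than $100\,w(B)s/H$ points of $Y$ satisfy $|f(p)-t|\le s$. By the Hardy–Littlewood maximal inequality on the line, these values have measure at most $0.04H$. They form $O(n^2)$ intervals, one for each run of consecutive values of $f$ on $Y$.

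Let $T$ be what remains, so that (a) holds. A short cluster $A$ has a point within $t+\eta$ of $B$, and hence lies within $3H$ of $B$. It also has a point farther than $t-\eta$ from $B$. If it came within $H/100$ of $B$, its diameter would exceed $H/50$ and differ from $t$ by less than $H/50$. This was excluded. It follows that all points counted by $w(A)$ lie in $Y$. They satisfy $|f(p)-t|\le2\,\mathrm{DIA}(A)$, so the fourth condition gives the bound on $w(A)$. □

LEMMA 5. *If $t\in T$ and $N_t$ cuts a long cluster $A$, then some half-plane contains $B$, misses $A$, and cuts no cluster contained in $N_t$.*

PROOF. Put $d'=\mathrm{DIA}(A)$ and $\tau=t+\eta$, so that $\tau\le\min(d',d/1000)$. By (1), a farthest pair of $A\cup B$ has one point in each cluster and has length $d+d'+g$ with $g>0$. Place its point in $B$ at the origin and its other point on the positive $x$-axis. Then $B\subseteq\{x\le d\}$ and $A\subseteq\{x\ge d+g\}$.

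Let $\mathcal G$ consist of the clusters contained in $N_t$ that have a point with $x>d$. By (1), each has diameter at most $2\tau$. A point of $N_t$ with $x\ge d$ is within $d+\tau$ of the origin. It is therefore within $\sqrt{2d\tau+\tau^2}<d/20$ of $(d,0)$.

Thus all points of $\bigcup\mathcal G$, and some point of $A$, lie within $d/10$ of $(d,0)$. Every point of $\bigcup\mathcal G$ is also within $d+\tau\le d+d'$ of every point of $B$. Hence adding $\bigcup\mathcal G$ to $A\cup B$ leaves the diameter unchanged. By (1), $\mathcal G$ has total diameter less than $g$. So for some $c\in(d,d+g)$, the half-plane $\{x\le c\}$ cuts no member of $\mathcal G$. □

### 3.2 Repairing the Cuts

PROPOSITION 1. *Every cluster $C$ is contained in a set $S\subseteq P$ that cuts no cluster, lies within distance $\rho\,\mathrm{DIA}(C)$ of $C$, and has an $O(\log n)$-bit description.*

PROOF. Singletons are trivial. We use the following operation. Suppose that $X$ cuts a cluster $A$, and that $N\supseteq A$ cuts at most one cluster. To **repair** $X$ with $N$, take $X\cup N$ if $N$ cuts a cluster contained in $X$, and take $X\setminus N$ otherwise. The result does not cut $A$, and it cuts only clusters that $X$ cuts.

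For each cluster $B$ of positive diameter, we first construct a set $N(B)\supseteq B$ that lies within $\rho\,\mathrm{DIA}(B)$ of $B$ and cuts at most one cluster.

If some $N_t$ with $t\in T$ cuts at most one cluster, take it. If some such $N_t$ cuts a long cluster, intersect it with the half-plane of Lemma 5. In both cases $O(\log n)$ bits determine the result from $Z(B)$, since $N_t$ is determined by its cardinality.

Otherwise every $N_t$ with $t\in T$ cuts two short clusters. All these clusters lie within $3H$ of $B$, so their total diameter is at most $6H$ by (1). One of them, say $A$, is therefore cut for all $t$ in a set $T_A\subseteq T$ of measure at least $\mathrm{DIA}(A)/30$. Take any $t\in T_A$, construct $N(A)$ recursively, and repair $N_t$ with $N(A)$. Since $N(A)\subseteq Y$, the result has the required properties.

We now bound the length of the description. The recursion visits clusters $B=B_0,B_1,\dots$, and this sequence does not depend on the choices of $t$. By Lemma 4,
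$$w(B_{i+1})\le \frac{w(B_i)}2,\qquad \frac{\mathrm{DIA}(B_i)}{\mathrm{DIA}(B_{i+1})}=O\!\left(\frac{w(B_i)}{w(B_{i+1})}\right).$$
So the numbers $\ell_i=1+\log\bigl(\mathrm{DIA}(B_i)/\mathrm{DIA}(B_{i+1})\bigr)$ sum to $O(\log n)$.

Use grids anchored at a point of $B_0$, with meshes equal to $\mathrm{DIA}(B_0)$ times powers of two. Then $Z(B_0)$ takes $O(\log n)$ bits, and $Z(B_{i+1})$ takes $O(\ell_i)$ bits given $Z(B_i)$. At step $i$, the permitted values of $t$ have relative measure $\Omega(2^{-\ell_i})$. By Lemma 3, all the values of $t$ together take $O(\log n)$ bits.

Finally, take $B=C$ and any $t\in T$. At most two clusters are cut by $N_t$. Remove the long ones with Lemma 5, and then repair with $N(A)$ for each short cluster $A$ that is still cut. The resulting set is $S$. □

## 4. The Exact Algorithm

### 4.1 Algorithm Overview

The algorithm builds a family $\mathcal F$ of polynomial size that eventually contains every cluster, and then calls COVER. Smaller clusters are found first.

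Fix a cluster $C$ of diameter $D>0$, and let $S$ be its set from Proposition 1. The other clusters in $S$ are its **satellites**. They have total diameter at most $2\rho D$, so we may suppose that they are already in $\mathcal F$. To find $C$ within $S$, we search for a body of constant width $D$ that contains it. The search treats two opposite boundary arcs together.

Let $V$ consist of $P$ and the intersection points of pairs of distinct circles of radius $D$ centered in $P$. Write $e_\theta=(\cos\theta,\sin\theta)$. A **chord** of angle $\theta$ is a pair $(x,y)\in V^2$ with $x-y=De_\theta$.

Let $I=[\alpha,\beta]$ with $0<\beta-\alpha\le\pi$. A **chain** over $I$ is a sequence of chords whose angles increase from $\alpha$ to $\beta$, in which consecutive chords share their first point or their second point. Rotating about the shared point defines $x(\theta)$ and $y(\theta)$ for all $\theta\in I$. The interval between two consecutive chords is an **$x$-piece** or a **$y$-piece**, according to which point moves. For a chain $\Gamma$, let $\mathrm{hull}(\Gamma)$ be the convex hull of $x(I)\cup y(I)$.

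A chain is **closed** if its last chord is the reverse of its first. Setting $x(\theta+\pi)=y(\theta)$ then gives a closed curve whose derivative is a nonnegative multiple of $e_{\theta+\pi/2}$. This curve bounds a convex body with outer normal $e_\theta$ at $x(\theta)$. The body has constant width $D$, and hence diameter $D$.

Given $R\subseteq P$, an integer $j$ and an index $r$, put $A=R\cap\mathrm{hull}(\Gamma)$. The **value** of $\Gamma$ for $(R,j)$ is
$$\text{price of COVER}(R\setminus A,\,j,\,\mathcal F)\ +\ (0,\,0,\,r\,\mathrm{code}(A)).$$
The value is infinite if $p_r\in R\setminus A$, or if $j=0$ and $R\ne A$. The parameters $\ell$ and $m$ below are given by Proposition 2.

> **EXACT-CMSD**$(P,k)$
>
> (1) Let $\mathcal F$ consist of the singletons. Let $\mathcal S$ consist of all sets with descriptions of the length given by Proposition 1.
>
> (2) **repeat** $n$ times: for each $S\in\mathcal S$, each positive distance $D$ in $P$ and each index $r$, add the output of GROW$(S,D,r,\mathcal F)$ to $\mathcal F$.
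>
> (3) **return** COVER$(P,k,\mathcal F)$.

> **GROW**$(S,D,r,\mathcal F)$
>
> (1) Let $\mathcal R$ consist of $S$ and all unions of a set having an $O(\ell)$-bit description with $O(m+1)$ members of $\mathcal F$, the constants being those of Lemma 7.
>
> (2) Store all chains with one piece.
>
> (3) **for** each ordered pair of chords whose angles differ by an amount in $(0,\pi]$, in increasing order of that amount, **do**
>
>   (a) List the chains from the first chord to the second that are concatenations of two stored chains.
>
>   (b) For each $R\in\mathcal R$ and $0\le j\le n$, store a listed chain of least value for $(R,j)$, if any chain is listed.
>
> (4) **return** the sets $S\cap\mathrm{hull}(\Gamma)$, for the closed chains $\Gamma$ stored for $R=S$.

The number of sets returned by GROW is $n^{O(1)}$, regardless of $\mathcal F$, $\ell$ and $m$. So $|\mathcal F|=n^{O(1)}$ throughout, and the total running time is
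$$(2^{\ell}\,n^{m+1}L)^{O(1)}.\tag{4}$$

### 4.2 Correctness of the Algorithm

We use the following classical facts [10, Chapter 7]. A planar set of diameter $D$ that is contained in no larger set of that diameter is a strictly convex body of constant width $D$. Its incircle and circumcircle are concentric, their radii sum to $D$, and the circumradius is at most $D/\sqrt3$.

LEMMA 6. *The cluster $C$ is contained in the body $K$ of a closed chain.*

PROOF. Let $p,q$ be a farthest pair of $C$, and regard the line $pq$ as horizontal. Let $C^-$ be the part of $C$ on or below this line. Let $U$ be the set of points on or above the line that are within distance $D$ of all of $C^-$. Let $W$ be the set of points on or below the line that are within distance $D$ of all of $U$. Then $C\subseteq K:=U\cup W$.

Each of $U$ and $W$ lies in a Reuleaux triangle with vertices $p,q$, so $K$ has diameter $D$. By construction, no point can be added to $K$ without increasing its diameter. So $K$ has constant width.

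Its upper boundary consists of arcs of radius $D$ centered in $C^-$, with endpoints in $V$. As the outer normal $e_\theta$ turns, the support point $x(\theta)$ either rests at such an endpoint or moves along such an arc. In the latter case $x(\theta)-De_\theta$ rests at the center of the arc. This defines a closed chain. □

Fix this body $K$. By (2), the hull of every satellite has distance at least $D/\Psi$ from $K$.

Extend $x$ and $y$ periodically, and merge adjacent pieces of the same type. The ends of the pieces are **breakpoints**, and the corresponding points of $\partial K$ are **vertices**. A **window** is an interval $I$ between two breakpoints, of length at most $\pi$. For any interval $I$, let $a(I)$ and $b(I)$ be the lengths of the arcs $x(I)$ and $y(I)$. Their sum is $D$ times the length of $I$.

A **route** from $z\in\partial K$ is a curve that starts at $z$, never meets $K$ again, and consists of finitely many segments and circular arcs followed by a half-line. It is **cheap up to $h$** if it has an $\ell$-bit description and meets at most $m$ of the satellites whose hulls come within distance $h$ of $K$. Section 5 proves the following.

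PROPOSITION 2. *Let $\Psi\ge2$ be any number satisfying (2). Take either*

*(i) $\ell=O(\log(n\Psi))$ and $m=0$, or*

*(ii) $\ell=O(\log(nL)\log\log L)$ and $m=O(\log\log L)$.*

*Then every window $I$ with at least two pieces has an interior breakpoint $\theta$ with a route from $x(\theta)$ that is cheap up to $2a(I)$ and a route from $y(\theta)$ that is cheap up to $2b(I)$.*

A window of length $\pi$ has $a(I),b(I)\ge D$. Applying the proposition to it gives a breakpoint $\theta_0$ whose routes are cheap up to every distance. Starting from $[\theta_0,\theta_0+\pi]$, split windows by the proposition until only single pieces remain. Call the result the **window tree**. Both ends of every window $I$ in the tree have routes that are cheap up to $2a(I)$ and $2b(I)$, respectively.

The **cap** of an arc is its convex hull minus the segment joining its ends. Let $E(I)$ be the union of the caps of $x(I)$ and $y(I)$, and let $\mathrm{hull}(I)$ be the convex hull of these two arcs. Call $R\subseteq S$ **valid** for $I$ if it cuts no satellite and
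$$C\cap E(I)\subseteq R\cap C\subseteq\mathrm{hull}(I).$$
The set $S$ is valid for the root window.

LEMMA 7. *Every internal window $I=[\alpha,\beta]$ of the tree has a valid set that is the union of $O(m+1)$ satellites and a set with an $O(\ell)$-bit description.*

PROOF. The routes from $x(\alpha)$ and $x(\beta)$, together with the segment joining these points, form a closed curve through infinity. Color its complement by crossing parity. Let $X$ be the color class containing the cap of $x(I)$. Since the routes avoid $K$ after their first points, $X\cap K$ is exactly this cap.

By (3), some circle about $x(\alpha)$ with radius in $[a(I),2a(I)]$ meets at most eight satellites. Its disc contains the cap. Intersect $X$ with this disc and with $S$. A satellite cut by the result comes within $2a(I)$ of $K$, and it meets the circle or one of the routes. So there are at most $2m+8$ such satellites. Add them to the set.

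Do the same for $y(I)$, and take the union of the two sets. □

Let $\Gamma$ be a chain with the same end chords as a window $I$. Substituting $\Gamma$ over $I$ gives another body $K_\Gamma$ of diameter $D$. It is obtained from $K$ by replacing $E(I)$ with the two caps of $\Gamma$. Call $\Gamma$ **faithful** if $C\subseteq K_\Gamma$, or equivalently, if its caps contain $C\cap E(I)$.

LEMMA 8. *Suppose that $r=r(C)$ and that all satellites belong to $\mathcal F$. Let $R$ be valid for $I$ and contain exactly $j$ satellites. Then all faithful chains have the same finite value for $(R,j)$, and every other chain with the same end chords has a larger value.*

PROOF. Let $\Gamma$ be faithful. By (1), $K_\Gamma$ contains no point of a satellite. The set $\mathrm{hull}(\Gamma)$ consists of the caps of $\Gamma$ and the convex hull of the end chords, so it contains $R\cap C$. Hence $R\cap\mathrm{hull}(\Gamma)=R\cap C$. By Lemma 2, the value of $\Gamma$ is the price of the satellites in $R$ plus $(0,0,r\,\mathrm{code}(R\cap C))$.

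Now let $\Gamma$ be any chain with the same end chords and at most this value. Put $A=R\cap\mathrm{hull}(\Gamma)$ and $C'=(C\setminus R)\cup A$. Since $C\setminus R$ avoids $E(I)$, we have $C'\subseteq K_\Gamma$. Thus $\mathrm{DIA}(C')\le D$. Also $p_r\in C'$, so $r(C')\le r$.

In $\mathrm{OPT}(P,k)$, replace $C$ and the satellites in $R$ by $C'$ and the parts of COVER$(R\setminus A,j,\mathcal F)$. Neither the number of parts nor the price increases. By uniqueness the partition is unchanged, so $C'=C$. Hence $\Gamma$ is faithful. □

LEMMA 9. EXACT-CMSD *returns* $\mathrm{OPT}(P,k)$.

PROOF. Suppose that the satellites of $C$ belong to $\mathcal F$, and consider the call GROW$(S,D,r(C),\mathcal F)$. We claim that it stores a faithful chain for every window of the tree.

Step (2) does so for the leaves. For an internal window, concatenate the faithful chains of its children. The resulting body retains the part of $K$ outside the children's caps, and its new caps contain the remaining points of $C$. So the concatenation is faithful. It is listed in Step (3a). By Lemma 7, $\mathcal R$ contains a valid set, and by Lemma 8, Step (3b) stores a faithful chain.

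At the root we may take $R=S$, so GROW returns $C$. Satellites have smaller diameters than $C$. By induction, after $i$ rounds $\mathcal F$ contains the $i$ smallest clusters. Lemma 2 completes the proof. □

## 5. Constructing the Routes

In this section we take $D$ as the unit of length and identify satellites with their convex hulls. Choose a point $o$, with an $O(\log n)$-bit description, such that
$$\mathrm{disc}(o,0.42)\subseteq K\subseteq\mathrm{disc}(o,0.58).$$
A grid point near the incenter will do. All **rays** start at $o$. A point outside $K$ lies **above** the point of $\partial K$ on its ray, and its **height** is the distance between the two.

The cosine between a ray and an outer normal at its boundary point is at least $0.42/0.58>0.72$. Consequently:

- A point at height $h$ has distance between $0.72h$ and $h$ from $K$.
- A boundary arc of length $s$ subtends an angle between $s$ and $2.4s$ at $o$.
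- A satellite $A$ subtends an angle of at most $2.4\,\mathrm{DIA}(A)$.

Our routes alternate between portions of rays and arcs of convex curves.

### 5.1 Routes That Meet No Satellite

The next lemma proves Proposition 2(i). At any scale, the satellites can block a sideways move in one direction, but they are too small in total to block both.

LEMMA 10. *Every vertex $v$ has a route that meets no satellite and has an $O(\log(n\Psi))$-bit description.*

PROOF. Call a satellite *near* if it meets $\mathrm{disc}(v,1/4)$. Let $\mathcal A$ be a nonempty family of near satellites, and let $A^*$ be a member containing a point farthest from $K$. The diameter of $C\cup\bigcup\mathcal A$ is at most $1+\mathrm{dist}(A^*,K)+\mathrm{DIA}(A^*)$. By (1),
$$\sum_{A\in\mathcal A\setminus\{A^*\}}\mathrm{DIA}(A)<\mathrm{dist}(A^*,K).\tag{5}$$

Put $\delta=1/1000$. A pair $(z,H)$ with $z\in\partial K$ is a **station** if

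(a) the satellites meeting $\mathrm{disc}(z,H)$ have total diameter at most $\delta^2H$, and

(b) every near satellite at distance at most $H$ from $K$ has diameter at most $3H$.

Its **base** is the part of $\partial K$ within arc length $\delta H$ of $z$. A **post** is a radial segment from a point of the base up to height $0.98H$. Posts lie in $\mathrm{disc}(z,H)$. By (a), at least half of them, measured by angle, meet no satellite.

We start at the station $(v,1/(2\Psi))$, using the post above $v$. From $(z,H)$ we move to a station $(z',H')$ with $H'\ge1.1H$ and $|z-z'|=O(H')$. We stop when $H\ge2\rho$. All satellites then lie below height $0.98H$, so an unobstructed post extends to an unobstructed half-line.

The scales grow geometrically, and we will always have $H'\le2.2\rho$. Each move therefore takes place within distance $O(H')=O(\rho)$ of $v$, where the constants do not depend on $\rho$. We fix $\rho$ so small that this distance is less than $1/4$.

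*The next scale.* There are two cases.

In Case 1, every near satellite at distance at most $1.1H$ from $K$ has diameter at most $3.3H$. Put $H'=1.1H$.

In Case 2, some such satellite $B$ has diameter above $3.3H$. Put $H'=\mathrm{DIA}(B)/2$. By (b), $\mathrm{dist}(B,K)>H$.

Let $\mathcal A$ consist of the near satellites at distance at most $H'$ from $K$. In Case 2 we have $A^*=B$, since otherwise (5) would give $\mathrm{DIA}(B)<H'$. The other members then have total diameter below $1.1H$. In both cases (b) holds for $H'$, and by (5) the total diameter of $\mathcal A$ is at most $4H'$.

On each side of $z$, place $4/\delta^2$ discs of radius $H'$ centered on $\partial K$. Keep them within distance $O(H')$ of $z$, and more than $3H'$ from $z$ and from one another. No satellite meets two of them. By averaging, there is a station $(z^-,H')$ on one side and a station $(z^+,H')$ on the other.

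*A family of curves.* Let $J$ be the boundary arc through $z$ that extends just far enough to contain both new bases. Choose $O(1)$ points of $J$, including $z$, so that every point of $J$ is within arc length $\delta H'$ of one of them. At each chosen point, take the signed distance to a supporting line of $K$, positive on the side away from $K$. In Case 2, also take the signed distance to the supporting line through the end of a shortest segment from $B$ to $K$ and perpendicular to it. This last function exceeds $H$ on $B$.

Let $\Omega$ be the region above $J$ at heights in $[0,H']$. Omit the last function if it is negative throughout $\Omega$; in that event $B$ misses $\Omega$. Round the coefficients, keeping all gradients of norm at most 1, so that each gradient changes by at most $\delta$ and each value on $\Omega$ by at most $\delta H$. Let $f$ be the maximum of the rounded functions. Given $v$ and the binary order of magnitude of $H$, it has a description with $O(1+\log(H'/H))$ bits.

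The function $f$ is convex and 1-Lipschitz, $f(o)<0$, and $f\le\delta H$ on $J$. If $p\in\Omega$ lies at height $h$ above a point at arc distance $s$ from a chosen point, then
$$f(p)\ge0.72h-2s-\delta H.\tag{6}$$
So $f>2H/3$ at height $0.9H'$ above $J$, and also at height $0.98H$ above the base of $z$.

For $t\in(\delta H,2H/3)$, the curve $\{f=t\}$ therefore has an arc $\gamma_t$ above $J$ that lies in $\Omega$, avoids $K$, and crosses every post of the three stations. The ray through $z$ divides it into arcs $\gamma_t^-$ and $\gamma_t^+$.

*One side is passable.* Let $M(A)$ be the measure of the set of $t$ for which a satellite $A$ meets $\gamma_t$. Then $M(A)\le\mathrm{DIA}(A)$, and $M(A)=0$ unless $A\in\mathcal A$. We claim that $\sum_A M(A)\le1.1H$.

In Case 2 this holds because $M(B)=0$. In Case 1, we may assume that $\mathcal A$ is nonempty. Put $g=\mathrm{dist}(A^*,K)\le1.1H$. By (5) and (6), the sum is at most
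$$g+\max\{0,\ 2H/3-0.72g+4\delta H\}\le1.1H.$$

Discard the values of $t$ for which $\gamma_t$ meets a satellite that meets $\mathrm{disc}(z,H)$. They have measure at most $\delta^2H$. No other satellite meets both some $\gamma_t^-$ and some $\gamma_{t'}^+$. If one did, it would by convexity cross the ray through $z$ at a point outside $K$ with $f<2H/3$. Such a point lies in $\mathrm{disc}(z,H)$.

On one of the two sides, these other satellites therefore block a measure of at most $0.55H$. This leaves a set of values $t$, of measure at least $H/10$, for which $\gamma_t$ leads from every post of $z$ to every post of the new station without meeting a satellite. Each satellite blocks an interval, so this set is a union of $O(n)$ intervals.

*The description.* The route alternates between unobstructed posts and these arcs. The stations and the functions $f$ do not depend on which posts and values of $t$ are chosen. There are $O(\log\Psi)$ moves, and the terms $\log(H'/H)$ sum to $O(\log\Psi)$. So the orders of magnitude of the scales, and the functions, take $O(\log\Psi)$ bits in total.

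Specify a post by the tangent of the angle between its ray and the ray through $v$. This number and the value $t$ each range over an interval of length $O(H)$, and a constant fraction of each interval is permitted. By Lemma 3, all these choices take $O(\log n+\log\Psi)$ bits. □

### 5.2 Routes for Large Coordinates

To prove Proposition 2(ii), we use the freedom to choose the breakpoint. Here $\Psi=(6\Phi)^4$, and a **word** is $\lceil\log_2(nL)\rceil$ bits. Every piece has length at least $2^{-O(L)}$, since the coordinates of vertices are algebraic numbers of bounded degree and of height $2^{O(L)}$.

Put $\Lambda=120$. A ray is **$h$-good** if it meets only $O(1)$ of the satellites at distance at most $\Lambda h$ from $K$, the constant being that of the next observation.

OBSERVATION 2. *(a) Consider a boundary arc of length $h\ge2^{-O(L)}$ that ends at a vertex. It has an interior point, not a vertex, whose ray is $h$-good and is described by $O(1)$ words.*

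*(b) Suppose that a circle of radius $1+t$, with $t>0$ and center in $K$, has distance $s$ from $z\in\partial K$. Then it passes above $z$ at a positive height of at most $4s$.*

PROOF. For (a), take a sufficiently large multiple of $n$ rays through the arc. Space evenly the tangents of their angles with the ray through the vertex, over a range $\Theta(h)$ that is a power of two. Discard the $O(n)$ rays through vertices. A random remaining ray meets $A$ with probability $O(\min(1,\mathrm{DIA}(A)/h)+1/n)$. Now apply (3).

For (b), the disc bounded by the circle contains $\mathrm{disc}(o,0.42+t)$ and lies in $\mathrm{disc}(o,1.58+t)$. If the height is $h$, convexity gives $s\ge h(0.42+t)/(1.58+t)\ge h/4$. □

LEMMA 11. *Proposition 2(ii) holds.*

PROOF. Apply Observation 2(a) to the arcs $x(I)$ and $y(I)$. This gives an angle $\alpha$ interior to an $x$-piece and an angle $\beta$ interior to a $y$-piece. The outward half-lines from $x(\alpha)$ and $y(\beta)$ along their rays are our initial routes. Exchanging the roles of $x$ and $y$ if necessary, assume that $\alpha<\beta$.

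We shrink $W=[\alpha,\beta]$ while maintaining routes from $x(\alpha)$ and $y(\beta)$. Their initial rays will be $a(W)$-good and $b(W)$-good, respectively.

*Weights.* Let $H_j=2^{-2^j}$ for $0\le j\le N$, where $N$ is the least index with $\Lambda H_N<1/\Psi$. Then $N=O(\log L)$. Give a satellite $A$ the weight
$$\min\Bigl\{1,\ \sum_{j:\ \mathrm{dist}(A,K)\le\Lambda H_j}\mathrm{DIA}(A)/H_j\Bigr\}.$$
By (3), the total weight is $O(N)$.

The $x$-weight of $W$ is the total weight of the satellites that have a point above $x(W)$ and have distance at most $\Lambda a(W)$ from $K$. The $y$-weight is defined likewise, with $y(W)$ and $b(W)$. The weight of $W$ is the sum of the two.

*Halving the weight.* Suppose that the pieces containing $\alpha$ and $\beta$ are not adjacent. By continuity, there is $\mu\in W$ with
$$b([\alpha,\mu])=a([\mu,\beta])=:h.$$
Since $W$ contains a whole $y$-piece followed by a whole $x$-piece, we have $h\ge2^{-O(L)}$.

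The points $x(\beta)$ and $y(\alpha)$ are vertices. Apply Observation 2(a) to $x([\mu,\beta])$ and $y([\alpha,\mu])$, obtaining points $x(\alpha')$ and $y(\beta')$. The intervals $[\alpha,\beta']$ and $[\alpha',\beta]$ are disjoint, and we show that either can replace $W$.

Consider $[\alpha',\beta]$; the other interval is symmetric. By the choice of $\mu$, every point of $x(W)$ has distance at least $1-2h$ from $y(\alpha)$. For $0<t\le2h$, the circle of radius $1+t$ about $y(\alpha)$ therefore passes above $x(W)$ at heights at most $16h$. Take $n$ evenly spaced values of $t$, over a range $\Theta(h)$ that is a power of two. By (3), one of them gives an arc meeting $O(1)$ satellites.

Go from $x(\alpha')$ along its ray to this circle. Follow the circle to the ray through $x(\alpha)$, and move along that ray to join the old route. Both rays are $h$-good, so this adds $O(1)$ satellites and $O(1)$ words. The new initial ray is good enough, since $a([\alpha',\beta])\le h$.

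A satellite counted in the $x$-weights of both intervals meets the ray through $x(\alpha')$. (It cannot go around the other way, because $\partial K\setminus x(W)$ has length at least 1.) It also has distance at most $\Lambda h$ from $K$. So there are $O(1)$ such satellites, and the same holds for the $y$-weights. The lighter interval thus has at most half the weight of $W$, plus $O(1)$.

We always choose the lighter interval. After $O(\log N)=O(\log\log L)$ steps, either the end pieces of $W$ are adjacent or $W$ has weight $O(1)$.

*Adjacent pieces.* Let $\theta$ be their common breakpoint. Connect $x(\theta)$ to the route from $x(\alpha)$ by the circle of radius $1+H_N$ about $y(\theta)$. The connecting arc has height at most $4H_N$, so it meets no satellite. Treat $y(\theta)$ symmetrically.

*Bounded weight.* Choose $\theta\in W$ to maximize $a([\alpha,\theta])-b([\alpha,\theta])$. This function increases on $x$-pieces and decreases on $y$-pieces, so $\theta$ is an interior breakpoint.

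Let $\varphi\in[\alpha,\theta]$ and $s=a([\varphi,\theta])$. By maximality, $b([\varphi,\theta])\le s$, and hence $\theta-\varphi\le2s$. It follows that $\langle x(\theta)-x(\varphi),e_\theta\rangle\le2s^2$, and so
$$|x(\varphi)-y(\theta)|\ge1-2s^2.\tag{7}$$

For $\xi\in[1,2]$, let $G_j$ be the circle of radius $1+\xi H_j$ about $y(\theta)$. Let $Q_j$ be the ray at angle $\arctan(\xi H_j)$ from the ray through $x(\theta)$, in the direction of decreasing $\theta$. Go from $x(\theta)$ up to $G_N$. For $j=N,\dots,1$, follow $G_j$ to $Q_{j-1}$, and then $Q_{j-1}$ to $G_{j-1}$. Finally follow $G_0$. As soon as the ray through $x(\alpha)$ is reached, stop and join the old route along it.

For $j\ge1$, the part of $G_j$ that is used lies above points with $s\le2H_{j-1}$. Since $H_{j-1}^2=H_j$, inequality (7) and Observation 2(b) bound its height by $40H_j$. This bound is immediate for $G_0$, and it also holds for the part of $Q_j$ that is used. In particular, the arc of $G_N$ meets no satellite.

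If $Q_j$ is reached, then $\arctan H_j\le2.4\,a(W)$, so $H_j\le3a(W)$. Every satellite met by this staircase is therefore counted in the $x$-weight of $W$. For the same reason, the junction along the good ray through $x(\alpha)$ meets $O(1)$ satellites.

For uniform $\xi$, the used parts of $G_j$ and $Q_j$ meet $A$ with probability $O(\mathrm{DIA}(A)/H_j)$, and only if $\mathrm{dist}(A,K)\le\Lambda H_j$. The expected number of satellites met is thus at most a constant times the weight of $W$, which is $O(1)$. Restricting $\xi$ to $nN$ evenly spaced values adds $O(1)$ to this bound. So some staircase meets $O(1)$ satellites and is described by $O(1)$ words.

For $\varphi\in[\theta,\beta]$, maximality gives $a([\theta,\varphi])\le b([\theta,\varphi])$. The symmetric construction therefore connects $y(\theta)$ to the route from $y(\beta)$.

Each final route takes $O(\log\log L)$ words and meets $O(\log\log L)$ satellites before reaching its last ray. The two last rays are $a(I)$-good and $b(I)$-good, respectively. The lemma follows. □

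## 6. Exact and Approximate Solutions

THEOREM 1. *Planar CMSD can be solved exactly in time $(n\Phi)^{O(1)}$, and also in time $(nL)^{O(\log\log L)}$. Without the assumption on comparing costs, a solution within an additive error $2^{-q}$ can be found in the same times multiplied by $q^{O(1)}$.*

PROOF. Take $\psi(x)=x$. Lemma 9 gives correctness. The running times follow from (4), Observation 1 and the two parts of Proposition 2. For the last statement take $\psi(x)=\lceil2^qnx\rceil$. This function is nondecreasing and subadditive, and all prices become triples of integers. □

THEOREM 2. *Planar CMSD has a fully polynomial approximation scheme.*

PROOF. We may assume that $k<n$ and $\epsilon\le1$. Let $e$ be the length of the $k$th longest edge of a minimum spanning tree of $P$. Deleting the $k-1$ longest edges gives a solution of total diameter at most $ne$. Deleting the $k$ longest gives $k+1$ components at mutual distance at least $e$. So the optimal value lies in $[e,ne]$.

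Shorten each gap longer than $\lceil3ne\rceil$ between consecutive $x$-coordinates to that length, and do the same for the $y$-coordinates. A solution of total diameter below $3ne$, in either instance, has no part spanning such a gap. It therefore has the same value in both instances.

Now round to a grid whose mesh $\sigma$ is a power of two in $(\epsilon e/(8n),\,\epsilon e/(4n)]$, identifying points that coincide. After translation and scaling, this gives an instance with $\Phi=O(n^3/\epsilon)$. Solve it with $\psi(x)=\lceil x\rceil$.

Rounding the points changes each diameter by at most $\sqrt2\sigma$, and the ceiling adds at most $\sigma$. The total loss is at most $(2\sqrt2+1)n\sigma\le\epsilon e$. □

THEOREM 3. *For rational $\lambda>0$, a partition minimizing $\sum_A(\mathrm{DIA}(A)+\lambda)$ can be found in polynomial time.*

PROOF. Take $k=n$ and $\psi(x)=x+\lambda$. Merging two clusters is unprofitable, so the left side of (2) is at least $\lambda$. Splitting a cluster into singletons is unprofitable, so every cluster has diameter at most $n\lambda$. Hence (2) holds with $\Psi=n$. Proposition 2(i) and (4) give the running time $(nL)^{O(1)}$. □

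## 7. Concluding Remarks

For an arbitrary number of clusters, the sum of diameters in the plane can be minimized exactly in polynomial time on grids of polynomial size. For all inputs, it can be minimized to within a factor $1+\epsilon$ in fully polynomial time. Any remaining hardness must therefore come from the numerical precision of the input.

Two questions remain. The first is whether the factor $\log\log L$ in Theorem 1 can be removed. It arises only from the halving steps of Lemma 11. The second is whether there is a practical algorithm, since the constants in our exponents are very large.
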